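# Complexity of Teaching Monomials and DNF Formulas by a Restricted Number of Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher with too few examples to specify a concept can still limit the error of every consistent learner. Kobayashi and Shinohara determined the optimal error for monomials on $n$ variables under the uniform distribution. We extend their theorem to arbitrary distributions and to DNF formulas with $s$ terms.

For monomials, we give an exact formula for every target and distribution, and we determine the worst case over distributions up to a factor $1+1/n$. For $s$-term DNF under any distribution, we characterize teaching by approximation with formulas on few variables, up to a factor $2^{O(s)}$ in the number $k$ of examples. Under the uniform distribution, once $k$ passes a threshold of size $O(s2^s\log n)$, the optimal error decays as $2^{-k/2^{\Theta(s)}}$ until it reaches a plateau at exactly $s/2^n$. At most $s$ false labels suffice for these upper bounds, and we determine which targets need false labels for exponential decay.

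## 1 Introduction

The theory of teaching asks what well-chosen examples can do for a learner. In the classical model [SM91, GK95], the examples must exclude every concept except the target. This can be very expensive. Teaching the empty concept among monomials, for instance, takes all $2^n$ examples.

Kobayashi and Shinohara [KS09] considered a teacher who may give only $k$ examples, possibly with false labels. The teacher minimizes the largest error of a consistent concept. Their main theorem shows that, for monomials under the uniform distribution, the optimal error is $2^{1-k}$ for $3\le k\le n$ and $2^{-n}$ for $n<k<2^n$. They also showed that lying can be necessary, and they asked what happens for other distributions and for infinite instance spaces.

Their results suggest three questions. First, what determines the error when the distribution is not uniform? Theorem 4 gives an exact formula for monomials. Theorem 5 shows that, for $3\le k\le n$, the worst case over distributions lies between $\frac{n-k+1}{2n-k+1}$ and $\frac{n-k+1}{2n-k}$. Theorem 16 treats every target and distribution for DNF formulas with at most $s$ terms, and Corollary 17 allows infinitely many variables.

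Second, is exponential decay peculiar to monomials? Theorem 22 shows that it holds for every fixed number of terms. Throughout the paper, let
$$\gamma:=2^{\lfloor (s-1)/4\rfloor},\qquad \Gamma:=4s^28^s .$$
Once there are enough examples to teach the constant-true concept, and while $k<\min\{\Gamma n,2^n\}$, the optimal error under the uniform distribution lies between
$$2^{-k/\gamma-s-4}\qquad\text{and}\qquad 2s\cdot 2^{-\lfloor k/\Gamma\rfloor}.$$
It is exactly $s/2^n$ for $\Gamma n\le k\le 2^n-s$. Thus each halving of the error asymptotically costs $2^{\Theta(s)}$ examples. We do not determine the constant in this exponent.

Third, which targets require lies? Theorem 23 shows that a truthful teacher obtains exponential decay precisely for the constant-true concept and for the concepts that need all $s$ terms.

The closest work on DNF concerns exact teaching. Balbach [Bal05] proved that 2-term DNF has linear average teaching dimension, and that linearly many examples suffice for a learner who prefers simplest hypotheses. Lee, Servedio and Wan [LSW07] obtained average teaching dimension $O(ns)$ for $s$-term DNF. Our main tool, Theorem 13, applies to *every* concept that needs $s$ terms, and its number of examples does not depend on $n$. Related certificates for $\log n$-term DNF were studied by Hellerstein and Raghavan [HR05].

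Several ingredients come from earlier work. Teaching a nearby concept in place of the target is the method of [KS09] for the empty monomial. Universal sets are a standard tool for DNF with few terms; see Blum and Rudich [BR95]. Lemma 11 is in the spirit of the bound on the number of variables in a minimal unsatisfiable formula [AL86]. Lemma 20 forces terms by attaching extra points, as in Gimpel's reduction [Gim65].

## 2 Preliminaries

We write $[i,j]:=\{i,\dots,j\}$, and $\log$ has base 2.

### 2.1 Concept Class

A *concept* is a subset of $X_n:=\{0,1\}^n$. We write $c_e$ for the empty concept and $var(c)$ for the number of variables on which $c$ depends. A *cube* is the concept expressed by a satisfiable conjunction of literals. The class $\mathcal M_n$ of monomials consists of the cubes and $c_e$. For a literal $z$, let $x^z$ be the instance $x$ with the variable of $z$ flipped, and let $Q^z:=\{x^z\mid x\in Q\}$.

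An *example* is a pair $(x,b)\in X_n\times\{0,1\}$. It is *consistent* with $c$ if $x\in c\Leftrightarrow b=1$, and otherwise it is a *lie* about $c$. A set of examples without lies is *truthful*. We write $\mathit{CONS}(S,\mathcal C)$ for the set of concepts in $\mathcal C$ consistent with every example in $S$.

### 2.2 Teaching Dimension and Teaching Error

A *teaching set* of $c$ is a set $S$ with $\mathit{CONS}(S,\mathcal C)=\{c\}$. Its least possible size is the *teaching dimension* $\mathit{TD}(c,\mathcal C)$. For a distribution $\mu$, let $d_\mu(c,h):=\mu(c\,\Delta\,h)$.

**Definition 1** (Teaching Error, after [KS09]). *Let*
$$\mathit{TE}^\mu(c,\mathcal C,S):=\max_{h\in \mathit{CONS}(S,\mathcal C)}d_\mu(c,h),$$
*with value $1$ if no concept is consistent. Let*
$$\mathit{OptTE}^\mu_k(c,\mathcal C):=\min_{|S|\le k}\mathit{TE}^\mu(c,\mathcal C,S),\qquad \mathit{OptTE}^\mu_k(\mathcal C):=\max_{c\in\mathcal C}\mathit{OptTE}^\mu_k(c,\mathcal C).$$
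*A set attaining the minimum is* $k$-optimal. *A concept $c$ is* optimally incrementally teachable *if some list of examples has a $k$-optimal prefix of length $k$ for every $k\in[1,\mathit{TD}(c,\mathcal C)]$.*

We omit $\mu$ when it is uniform. In lower bounds we may assume that some concept is consistent with $S$.

## 3 Complexity of Teaching Monomials

We start from the following result.

**Theorem 2** ([KS09, Theorems 33 and 36]). *For $3\le k<2^n$,*
$$\mathit{OptTE}_k(\mathcal M_n)=2^{-\min\{k-1,\,n\}}.$$
*For $4\le k<2^{n-1}$, every $k$-optimal set for $c_e$ contains a lie.*

In this section, $3\le k<2^n$ and $m:=\min\{k-1,n\}$. For a cube $Q$ and $x\in Q$, let $\Phi(x,Q)$ be the set of cubes $h$ with $x\in h\subseteq Q$. Define
$$\mathcal V_k:=\{\{Q\}\mid var(Q)\le k-2\}\ \cup\ \{\Phi(x,Q)\mid var(Q)=m,\ x\in Q\},$$
where $Q$ ranges over cubes. These are the only sets of consistent concepts that a teacher needs to consider.

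**Lemma 3.** *Every member of $\mathcal V_k$ equals $\mathit{CONS}(S,\mathcal M_n)$ for some $S$ with $|S|\le k$. Conversely, every nonempty $\mathit{CONS}(S,\mathcal M_n)$ with $|S|\le k$ includes a member of $\mathcal V_k$.*

**Proof:** The first part uses the examples of [GK95]. The example $(x,1)$, together with $(x^z,0)$ for the literals $z$ of $Q$, leaves exactly $\Phi(x,Q)$. Adding the vertex of $Q$ opposite to $x$ as a positive example leaves only $Q$.

For the converse, suppose first that $S$ has no positive example. Since $2^m>k$, some cube $Q$ fixing the first $m$ variables contains no instance of $S$. All its subcubes are consistent.

Otherwise, take a consistent cube. For each negative instance, keep one literal that is false there, and delete the remaining literals. The resulting cube $h$ is consistent. If $S$ has at least two positive examples, then $var(h)\le k-2$. If its only positive instance is $x$, then $var(h)\le m$. In that case choose $Q$ with $x\in Q\subseteq h$ and $var(Q)=m$. Every member of $\Phi(x,Q)$ is consistent. ■

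**Theorem 4.** *For every distribution $\mu$, every $c\in\mathcal M_n$ and $3\le k<2^n$,*
$$\mathit{OptTE}^\mu_k(c,\mathcal M_n)=\min_{V\in\mathcal V_k}\ \max_{h\in V}d_\mu(c,h).$$
*In particular, $\mathit{OptTE}^\mu_k(\mathcal M_n)=\min_x\mu(x)$ when $k>n$.*

**Proof:** The formula follows from Lemma 3. When $k>n$, we have $\{Q\}\in\mathcal V_k$ for every cube $Q$. So every cube has error zero, and the error of $c_e$ is the least mass of a cube. ■

This contains the formula of Theorem 2. Under the uniform distribution, $c_e$ has error $2^{-m}$. A cube $c$ with more than $k-2$ literals has error at most $2^{-m}$, as we see by taking $x\in c\subseteq Q$.

The worst distribution behaves very differently. For $3\le k=o(n)$, its error tends to $1/2$.

**Theorem 5.** *For $3\le k\le n$,*
$$\frac{n-k+1}{2n-k+1}\ \le\ \sup_\mu \mathit{OptTE}^\mu_k(\mathcal M_n)\ \le\ \frac{n-k+1}{2n-k}.$$

**Proof:** Here $m=k-1$. For the lower bound, take the target $\{1^n\}$. Give $1^n$ mass $(n-m)/(2n-m)$, and give each of its $n$ neighbors mass $1/(2n-m)$. Every member of $\mathcal V_k$ contains a cube with at most $m$ literals. This cube either misses $1^n$ or contains at least $n-m$ of its neighbors.

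For the upper bound, $c_e$ has error at most $2^{-m}\le 1/(m+1)\le (n-m)/(2n-m-1)$. A cube with fewer than $m$ literals has error zero. So let $c$ have $\ell\ge m$ literals. Put $a:=m$ if $\ell=n$ and $a:=m-1$ otherwise, and let $\theta:=1-a/\ell$. We compare two random strategies.

1. Let $Q$ be the conjunction of $a$ random literals of $c$. Use $\Phi(x,Q)$ if $c=\{x\}$, and use $\{Q\}$ otherwise. The error is $\mu(Q-c)$.
2. Let $Q'$ be the conjunction of the negations of $m$ random literals of $c$. Use any $\Phi(x',Q')$. The error is $\mu(c)+\mu(Q')$.

Literals are drawn without replacement. Suppose that $y$ violates exactly $j\ge1$ literals of $c$. A given violated literal is omitted from $Q$ with probability $\theta$. Conditioned on this, the first literal drawn is true at $y$ with probability $(\ell-j)/(\ell-1)$. For $y\in Q'$, the first two literals drawn must both be violated. Hence
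$$\Pr[y\in Q]\le\theta\,\frac{\ell-j}{\ell-1},\qquad \Pr[y\in Q']\le\frac{j-1}{\ell-1}.$$
The expected errors $e_1,e_2$ therefore satisfy $e_1+\theta e_2\le\theta$, so one of them is at most $\theta/(1+\theta)$. The claim follows from $\theta\le(n-m)/(n-1)$. ■

## 4 Complexity of Teaching DNF Formulas

### 4.1 Preliminaries

Let $size(c)$ be the least number of cubes whose union is $c$. The class of $s$-term DNF is
$$\mathcal D_{n,s}:=\{c\subseteq X_n\mid size(c)\le s\}.$$
Thus $\mathcal D_{n,1}=\mathcal M_n$. In this section, teaching is with respect to $\mathcal D_{n,s}$.

**Definition 6** (Saturated Concept). *A concept $c$ is* saturated *if $size(c)=s$. A* minimum cover *of such a concept is a family of $s$ cubes whose union is $c$.*

For $A\ne\emptyset$, let $hull(A)$ be the smallest cube containing $A$. A *prime implicant* of $c$ is a maximal cube contained in $c$. A *$t$-subcube* of a cube $Q$ is obtained by adding at most $t$ literals to $Q$. It contains at least a $2^{-t}$ fraction of $Q$.

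**Fact 7.** *If a cube $Q$ is not contained in a union of $t$ cubes, then some $t$-subcube of $Q$ is disjoint from that union.*

**Proof:** Take $x\in Q$ outside the union. From each of the $t$ cubes choose a literal false at $x$, and add its negation to $Q$. ■

**Fact 8.** *Given $N\ge1$ subsets of a finite set, each of density at least $\delta$, there is a set of at most $\delta^{-1}\ln N+1$ points meeting all of them.*

**Proof:** Draw $M=\lfloor\delta^{-1}\ln N\rfloor+1$ independent uniform points. The probability of missing some subset is at most $Ne^{-\delta M}<1$. ■

A subset of $Q$ is *$t$-universal* if it meets every $t$-subcube of $Q$. There are at most $(2n+1)^t$ such subcubes, so some $t$-universal set has size at most $t2^t\ln(2n+1)+1$.

Let $U:=\mathit{TD}(X_n,\mathcal D_{n,s})$. The complement of an $s$-subcube of $X_n$ belongs to $\mathcal D_{n,s}$. Together with Fact 7, this shows that $U$ is the least size of an $s$-universal subset of $X_n$. In particular,
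$$U\le s2^s\ln(2n+1)+1\le\Gamma n.$$
For $s\ge2$ we also have $U\ge\log n$, since no two coordinates can agree throughout a 2-universal set.

We use one further published result.

**Theorem 9** ([CM78]). *A union of $s$ cubes has at most $2^s$ prime implicants.*

### 4.2 Saturated Concepts

Three lemmas lead to Theorem 13, which teaches a saturated concept truthfully with a number of examples independent of $n$.

Fix $c=F_1\cup\dots\cup F_s$, where the $F_j$ are cubes. Put two variables in the same *block* if they occur in the same way in every $F_j$: positively, negatively, or not at all. There are at most $3^s$ blocks.

A cube is *aligned* if, on each block, it fixes all variables to 0, fixes all to 1, or leaves all free. Each $F_j$ is aligned. An instance is *mixed* on a block if it is not constant there. An aligned cube containing an instance mixed on a block must leave that block free.

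**Lemma 10.** *Every prime implicant of $c$ is aligned. Suppose moreover that $c$ is saturated, that $R$ belongs to a minimum cover, and that $P\supseteq R$ is a prime implicant. Then $R$ is an aligned $(s-1)$-subcube of $P$.*

**Proof:** Blocks of size one impose no condition, so consider a block $B$ with $|B|\ge2$. Suppose that a prime implicant $P$ fixes $B$ neither to all zeros nor to all ones. Then $P$ allows a mixed pattern on $B$. Substitute this pattern into any $x\in P$. The result lies in some $F_j$, which must leave $B$ free. So every instance agreeing with $x$ outside $B$ lies in $c$. By maximality, $P$ leaves $B$ free.

For the second statement, enlarge the other cubes of the cover to prime implicants $P_1,\dots,P_{s-1}$. The set $E:=c-\bigcup_iP_i$ is nonempty by saturation, and $E\subseteq R\subseteq P$. By Fact 7, $E$ contains an $(s-1)$-subcube of $P$. Hence $R$ is an $(s-1)$-subcube of $P$.

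If $P$ fixes $B$, then so does $R$. Otherwise take $x\in E$, and let $x'$ be any instance that agrees with $x$ outside $B$ and is mixed on $B$. Then $x'\in P$. No $P_i$ contains $x'$, since it would then leave $B$ free and contain $x$. So $x'\in E\subseteq R$. Using a mixed pattern and its complement, we see that $R$ leaves $B$ free. ■

For nonempty $J\subseteq[1,s]$, let $H_J:=hull(\bigcup_{j\in J}F_j)$. Its literals are those common to all $F_j$ with $j\in J$.

**Lemma 11.** *Let $T_1,\dots,T_t$ be cubes with $t\le s$ and $c\subseteq\bigcup_iT_i$. There are $I\subseteq[1,t]$ and cubes $R_i\subseteq T_i$ for $i\in I$ such that $c\subseteq\bigcup_{i\in I}R_i$ and each $R_i$ is an $(s-1)$-subcube of some $H_J$.*

**Proof:** Among all families $(R_i)_{i\in I}$ of cubes $R_i\subseteq T_i$ whose union contains $c$, choose one minimizing $\sum_i|R_i|$. Fix $i\in I$ and put $E:=c-\bigcup_{i'\ne i}R_{i'}$. By minimality, $E\neq\emptyset$ and $R_i=hull(E)$. Let $J:=\{j\mid F_j\cap E\ne\emptyset\}$. Then $R_i\subseteq H_J$.

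Let $z$ be a literal of $R_i$ that is not a literal of $H_J$. Choose $j\in J$ such that $F_j$ lacks $z$, and take $x\in F_j\cap E$. Since $x$ satisfies $z$, the variable of $z$ is free in $F_j$. Hence $x^z\in c-R_i$, so $x^z\in R_{i'}$ for some $i'\ne i$.

As $x\notin R_{i'}$, the cube $R_{i'}$ has the literal $\bar z$. Moreover, $x\in R_i$ and $x^z\in R_{i'}$ agree on all other variables. So $z$ is the only literal of $R_i$ whose negation occurs in $R_{i'}$. Different literals $z$ therefore give different indices $i'$, and there are at most $s-1$ of them. ■

**Lemma 12.** *If $c$ is saturated, there is a truthful set $S_0$ with $|S_0|\le3s^28^s$ and the following property. Whenever a union of cubes $T_1\cup\dots\cup T_t$ with $t\le s$ is consistent with $S_0$, we have $t=s$, and $c$ has a minimum cover $R_1,\dots,R_s$ with $R_i\subseteq T_i$.*

**Proof:** We first allow the size to depend on $n$. Take a $(2s-1)$-universal subset of every $H_J$, and label its points according to $c$. The number of examples is at most
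$$2^s\bigl((2s-1)2^{2s-1}\ln(2n+1)+1\bigr)\le s8^s\ln(2n+1).$$
A consistent union contains each $F_j=H_{\{j\}}$, since otherwise it would miss a positive example by Fact 7. Take the cubes $R_i$ of Lemma 11. If $R_i\not\subseteq c$, then Fact 7 gives an $s$-subcube of $R_i$ disjoint from $c$. This is a $(2s-1)$-subcube of some $H_J$, so it contains a negative example. That contradicts $R_i\subseteq T_i$. Hence $\bigcup_iR_i=c$, and saturation gives $|I|=t=s$.

We now remove the dependence on $n$. Keep $\min\{|B|,2\}$ variables from each block $B$, which leaves $n'\le2\cdot3^s$ variables. Define $\pi:X_{n'}\to X_n$ by making every omitted variable a copy of a fixed kept variable in its block. The preimage of a cube is a cube or is empty. Let
$$c':=\pi^{-1}(c)=\bigcup_j\pi^{-1}(F_j).$$
The blocks of this representation are the kept parts of the original blocks.

Every aligned cube $R'\subseteq X_{n'}$ is the preimage of the aligned cube $hull(\pi(R'))$, which we call its *lift*. Membership in an aligned cube depends only on which blocks are all zeros, all ones, or mixed. Every such combination occurring in $X_n$ also occurs in the image of $\pi$. Therefore, if aligned cubes have union $c'$, their lifts have union $c$. Applying this to prime implicants of $c'$, which are aligned by Lemma 10, gives $size(c')=s$.

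Construct the examples of the first paragraph for $c'$, and map their instances by $\pi$. This gives a truthful set $S_0$ for $c$ of size at most $s8^s\ln(4\cdot3^s+1)\le3s^28^s$.

If $\bigcup_iT_i$ is consistent with $S_0$, then $\bigcup_i\pi^{-1}(T_i)$ is consistent with the examples for $c'$. So $t=s$, and $c'$ has a minimum cover with $R_i'\subseteq\pi^{-1}(T_i)$. These cubes are aligned by Lemma 10. Their lifts have union $c$ and satisfy $hull(\pi(R'_i))\subseteq T_i$. ■

The set $S_0$ prevents a consistent formula from having a spare term. Further examples force each term either to lie inside the target or to be long.

**Theorem 13.** *Let $c$ be saturated. There are truthful sets $S_1\subseteq S_2\subseteq\cdots$ with $|S_w|\le\Gamma w$ and the following property. Every concept in $\mathit{CONS}(S_w,\mathcal D_{n,s})$ is the union of $c$ and at most $s$ cubes, each having at least $w$ literals. If $w\ge var(c)$, then $S_w$ is a teaching set of $c$.*

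**Proof:** Let $P$ be a prime implicant and $z$ a literal of $P$. Consider the nonempty sets $R^z-c$, where $R\subseteq P$ belongs to some minimum cover. By Lemma 10, $R$ arises from $P$ by fixing at most $s-1$ whole blocks. The number of these sets is therefore at most
$$(2\cdot3^s+1)^{s-1}\le7^{s(s-1)}.$$
By Lemma 10 and Fact 7, each contains a $(2s-1)$-subcube of $P^z$. Fact 8 gives a set $N(P,z)$ meeting all of them, with
$$|N(P,z)|\le2^{2s-1}s(s-1)\ln7+1\le s^24^s.$$

Order the literals of each $P$, and call the first $\min\{w,var(P)\}$ of them *marked*. Let $S_w$ consist of $S_0$ and the truthfully labeled points of $N(P,z)$, for all $P$ and all marked literals $z$ of $P$. These sets are nested. By Theorem 9,
$$|S_w|\le3s^28^s+2^s\,w\,s^24^s\le\Gamma w.$$

Let $h\in\mathcal D_{n,s}$ be consistent with $S_w$. By Lemma 12, $h=T_1\cup\dots\cup T_s$, and $c$ has a minimum cover with $R_i\subseteq T_i$. In particular, $c\subseteq h$. Enlarge each $R_i$ to a maximal cube inside $T_i\cap c$. The family remains a minimum cover.

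Fix $i$ and a prime implicant $P\supseteq R_i$. Suppose that a marked literal $z$ of $P$ is not a literal of $T_i$. Then $R_i\cup R_i^z$ is a cube inside $T_i$ that is larger than $R_i$. By maximality, $R_i^z-c\ne\emptyset$. This set contains a point of $N(P,z)$, which is a negative example inside $T_i$, contrary to consistency.

So $T_i$ has all marked literals of $P$. Either it has at least $w$ literals, or $T_i\subseteq P\subseteq c$. If $w\ge var(c)$, then all literals of all prime implicants are marked, and $h=c$. ■

### 4.3 Arbitrary Distributions

Two more lemmas show that a teacher loses little by always teaching a saturated concept on few variables.

**Lemma 14.** *Let $h\in\mathcal D_{n,s}$, and let $Q$ be a cube disjoint from $h$ with $s$ designated free variables. Let $Q_j\subseteq Q$ set the $j$-th of them to $1$ and the other $s-1$ to $0$. Then $h_j:=h\cup Q_1\cup\dots\cup Q_j$ is saturated for some $j\in[0,s]$.*

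**Proof:** Distinct cubes $Q_j$ are at Hamming distance two, so a cube inside their union meets only one of them. Hence $size(h_s)\ge size(h_s\cap Q)=s$. Also $size(h_0)\le s$, and each step increases the size by at most one. ■

**Lemma 15.** *Let $1\le k<2^{n-2s}$ and $|S|\le k$. If $\mathit{CONS}(S,\mathcal D_{n,s})$ contains a concept other than $X_n$, then it contains a saturated concept depending on at most $5sk$ variables.*

**Proof:** Take a consistent $h\ne X_n$, written with at most $s$ terms, and an instance $y\notin h$. In each term, keep one literal false at $y$ and one false at each negative instance of $S$. Delete the other literals. The resulting concept $h'$ is consistent, misses $y$, and has $var(h')\le s(k+1)$.

By Fact 7, some $s$-subcube of $X_n$ is disjoint from $h'$. Let $b:=\lceil\log(k+1)\rceil\le n-2s$. Since $2^b>k$, we can fix $b$ more variables to obtain a subcube $Q$ containing no instance of $S$. It has at least $s$ free variables. Lemma 14 gives a consistent saturated concept depending on at most $s(k+1)+2s+b\le5sk$ variables. ■

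Define the approximation error
$$A^\mu_v(c):=\min\{d_\mu(c,h)\mid size(h)=s,\ var(h)\le v\},$$
with value 1 if no such $h$ exists. To account for teaching $X_n$ itself, let $B^\mu_k(c):=1-\mu(c)$ if $k\ge U$, and $B^\mu_k(c):=1$ otherwise.

**Theorem 16.** *For every distribution $\mu$, every $c\in\mathcal D_{n,s}$ and $\Gamma\le k<2^{n-2s}$,*
$$\min\{A^\mu_{5sk}(c),\,B^\mu_k(c)\}\ \le\ \mathit{OptTE}^\mu_k(c,\mathcal D_{n,s})\ \le\ \min\{A^\mu_{\lfloor k/\Gamma\rfloor}(c),\,B^\mu_k(c)\}.$$

**Proof:** By Theorem 13, $k$ examples can specify any saturated concept on at most $\lfloor k/\Gamma\rfloor$ variables. They can specify $X_n$ if $k\ge U$. This gives the upper bound.

Conversely, let $|S|\le k$. If $X_n$ is the only consistent concept, then $k\ge U$ and the error is $B_k^\mu(c)$. Otherwise Lemma 15 applies. ■

The exceptional term disappears when there are infinitely many variables. Let $\mathcal D_{\infty,s}$ be the class of DNF formulas with at most $s$ finite terms over $X_\infty:=\{0,1\}^{\mathbf N}$.

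**Corollary 17.** *For every Borel probability measure $\mu$ on $X_\infty$, every $c\in\mathcal D_{\infty,s}$ and $k\ge2\Gamma$,*
$$A^\mu_{5sk}(c)\le \mathit{OptTE}^\mu_k(c,\mathcal D_{\infty,s})\le A^\mu_{\lfloor k/(2\Gamma)\rfloor}(c).$$

**Proof:** The proof of Lemma 15 now works for all $k$. If $s=1$, then $X_\infty$ is itself saturated and depends on no variable. If $s\ge2$, no finite set specifies $X_\infty$. Indeed, two variables $v_i,v_j$ agree on all its instances, so $v_i\vee\overline{v_j}$ is true on all of them. This proves the lower bound.

Let $h$ be saturated and depend only on a set of $v\ge1$ variables. Take its teaching set on these variables from Theorem 13. Extend each instance once by all zeros and once by all ones, obtaining at most $2\Gamma v$ examples. A consistent formula equals $h$ on both slices. By saturation, each of its $s$ terms meets both slices, and so mentions no other variable. The formula therefore equals $h$. ■

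### 4.4 The Uniform Distribution

Theorem 22 rests on four lemmas. The first holds for any distribution. Let $\varphi_\mu(w)$ be the largest mass of a cube with $w$ literals.

**Lemma 18.** *Let $n\ge2s$, $c\in\mathcal D_{n,s}-\{X_n\}$ and $w\in[1,n]$. Some set $S$ of at most $\Gamma w$ examples, with at most $s$ lies, satisfies*
$$\mathit{TE}^\mu(c,\mathcal D_{n,s},S)\le s\varphi_\mu(n)+s\varphi_\mu(w)$$
*for every $\mu$. For $w=n$, the second summand can be omitted.*

**Proof:** By Fact 7 and $n\ge2s$, some cube with exactly $s$ free variables is disjoint from $c$. Lemma 14 then gives a saturated concept $c^+$ obtained by adding at most $s$ points to $c$. Use the set $S_w$ of Theorem 13 for $c^+$. ■

Under the uniform distribution, $\varphi_\mu(w)=2^{-w}$. Under a product distribution in which each bit takes each value with probability at most $\beta$, the lemma gives error at most $2s\beta^w$.

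**Lemma 19.** *For $k<2^n$, we have $\mathit{OptTE}_k(c_e,\mathcal D_{n,s})\ge\min\{s,2^n-k\}/2^n$.*

**Proof:** Take a consistent concept $h$ of largest cardinality. If $|h|<s$, then adding any unlabeled point gives a consistent member of $\mathcal D_{n,s}$. So in that case $h$ contains all unlabeled points, and there are at least $2^n-k$ of them. ■

To bound the rate of decay, we construct a concept with exponentially many disjoint choices for its last term.

**Lemma 20.** *For some $q\le s+2$, there is $f\subseteq X_q$ with $size(f)=s$ that has $\gamma$ distinct points $p$ satisfying $size(f-\{p\})\le s-1$.*

**Proof:** We write cubes as strings over $\{0,1,*\}$. Let
$$G:=({*}{*}{*}0-\{1110\})\cup\{0111,1011,1101\},\qquad K:={*}{*}00\subseteq G.$$
Let $L:=011{*}\cup101{*}\cup110{*}$. Then
$$G-\{1000\}=0{*}{*}0\cup L,\qquad G-\{0100\}={*}0{*}0\cup L.\tag{1}$$

Call $0111$, $1011$, $1101$ and $0010$ *special*. They lie outside $K$. Each of the first three has only one neighbor in $G$, so a cube inside $G$ containing it lies in the corresponding edge of $L$. Such a cube contains no other special string, and it contains neither $1000$ nor $0100$. A cube inside $G$ containing $0010$ misses $1000$ or $0100$, since otherwise it would contain $1110$.

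Put $r:=\lfloor(s-1)/4\rfloor$. Let $f\subseteq G^r$ consist of the tuples with at most one component outside $K$. For $r=0$, this is the one-point space $X_0$. For each of the $\gamma$ points $p\in\{1000,0100\}^r$,
$$f-\{p\}=\bigcup_{i=1}^rK^{i-1}\times(G-\{p_i\})\times K^{r-i}.$$
By (1), this set has size at most $4r$. Hence $size(f)\le4r+1$.

Suppose that $f$ is a union of at most $4r$ cubes. Consider the $4r$ points that have a special string in one component and $0000$ elsewhere. No cube inside $f$ contains two of them. If they use the same component, this follows by projecting to that component. If they use different components, the cube would contain a tuple with two components outside $K$.

So every cube of the union contains exactly one of these points. For each $i$, project the four cubes associated with component $i$ onto that component. By the properties of special strings, the four projections all miss some $p_i\in\{1000,0100\}$. Then $(p_1,\dots,p_r)\in f$ is uncovered, a contradiction. Thus $size(f)=4r+1$.

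Finally, apply the following step $s-4r-1\le3$ times. Replace $f$ by $(f\times\{00\})\cup\{(y,11)\}$ for an arbitrary instance $y$, and replace each $p$ by $(p,00)$. No cube inside the new concept meets both parts. So $size(f)$ grows by exactly one, while $size(f-\{p\})$ grows by at most one. The final number of variables is $4r+2(s-4r-1)\le s+2$. ■

**Lemma 21.** *For $k<2^n$, we have $\mathit{OptTE}_k(\mathcal D_{n,s})\ge2^{-k/\gamma-s-4}$.*

**Proof:** Take $f$ and $q$ from Lemma 20. Put $w:=\lfloor k/\gamma\rfloor+1$ and $v:=q+w$. It suffices to prove the bound $2^{-v-1}$. If $v>n$, this follows from Lemma 19. Otherwise, consider the saturated target
$$c:=f\times\{1^w\}\times X_{n-v}.$$
For each of the $\gamma$ points $p$ and each $j\in[1,w]$, the concept
$$\bigl((f-\{p\})\times\{1^w\}\times X_{n-v}\bigr)\ \cup\ \bigl(\{p\}\times1^{j-1}{*}1^{w-j}\times X_{n-v}\bigr)$$
belongs to $\mathcal D_{n,s}$. These concepts differ from $c$ on pairwise disjoint nonempty sets. Hence $\mathit{TD}(c,\mathcal D_{n,s})\ge\gamma w>k$. Whether or not $S$ is truthful, a nonempty $\mathit{CONS}(S,\mathcal D_{n,s})$ with $|S|\le k$ must therefore contain some $h\ne c$.

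Write $h$ with at most $s$ terms. If they mention only the first $v$ variables, then $d(c,h)\ge2^{-v}$. Otherwise, some term vanishes under at least half of the assignments to the last $n-v$ variables. Under each such assignment, $h$ has size less than $s$ while $c$ has size $s$. They then differ on at least one of the $2^v$ remaining points. Thus $d(c,h)\ge2^{-v-1}$. ■

We can now extend Theorem 2 to $s$ terms.

**Theorem 22.** *Let $n\ge2s$ and $1\le k<2^n$.*

1. *If $k<U$, then $\mathit{OptTE}_k(\mathcal D_{n,s})\ge2^{-s}$.*
2. *If $U\le k<\Gamma n$, then*
$$\max\{2^{-n},\,2^{-k/\gamma-s-4}\}\ \le\ \mathit{OptTE}_k(\mathcal D_{n,s})\ \le\ 2s\cdot2^{-\lfloor k/\Gamma\rfloor}.$$
3. *If $k\ge\Gamma n$, then*
$$\mathit{OptTE}_k(\mathcal D_{n,s})=\frac{\min\{s,\,2^n-k\}}{2^n}.$$

*The upper bounds use at most $s$ lies. For targets other than $X_n$, the upper bound in part 2 also holds when $k<U$.*

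**Proof:** If $k<U$, every nonempty set of consistent concepts contains some $h\ne X_n$. Fact 7 gives $d(X_n,h)\ge2^{-s}$, which proves part 1. The other lower bounds are Lemmas 19 and 21.

For the upper bounds, $X_n$ has error zero when $k\ge U$, and $U\le\Gamma n$. Consider any other target. The bound in part 2 is trivial if $k<\Gamma$, and otherwise it follows from Lemma 18 with $w=\lfloor k/\Gamma\rfloor$. In part 3, Lemma 18 with $w=n$ gives error at most $s/2^n$. Labeling any $k$ points truthfully gives error at most $(2^n-k)/2^n$. ■

### 4.5 Inconsistent Examples

Among monomials, the empty concept is the only one that is not saturated. For general $s$, saturation determines whether a truthful teacher obtains exponential decay.

**Theorem 23.** *Let $n\ge2s$ and $c\in\mathcal D_{n,s}-\{X_n\}$, and let the distribution be uniform.*

1. *If $c$ is saturated, some teaching set of $c$ can be ordered so that every prefix of length $k$ has error at most $s2^{-\lfloor k/\Gamma\rfloor}$.*
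2. *If $c$ is not saturated and $1\le k<2^{n-s+1}$, every truthful set of at most $k$ examples has error at least $2^{-s}/k$.*
3. *If $c$ is not saturated and $\Gamma^2\le k<2^{n-2s}$, every $k$-optimal set contains a lie. For $c=c_e$, it contains at least $s$ lies. If this range of $k$ is nonempty, then $c$ is not optimally incrementally teachable.*

**Proof:** For part 1, list the sets $S_1,\ S_2-S_1,\dots,S_n-S_{n-1}$ from Theorem 13.

For part 2, let $b:=\lceil\log(k+1)\rceil$, so that $k<2^b\le2k$ and $b\le n-s+1$. By Fact 7, some $(s-1)$-subcube of $X_n$ is disjoint from $c$. It has a $b$-subcube $Q$ containing no labeled instance. The concept $c\cup Q$ belongs to $\mathcal D_{n,s}$ and is consistent. Its error is at least $2^{-(s-1)-b}\ge2^{-s}/k$.

For part 3, put $w:=\lfloor k/\Gamma\rfloor\ge\Gamma\ge32$. Then $s2^{s+1}k\le w^2(w+1)<2^w$. Also $s2^{s+1}k<2^n$, because $2s\le2^s$. Lemma 18, applied with $\min\{w,n\}$, gives
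$$\mathit{OptTE}_k(c,\mathcal D_{n,s})\le s2^{-n}+s2^{-w}<2^{-s}/k.$$
By part 2, no truthful set is $k$-optimal.

Suppose that a $k$-optimal set for $c_e$ has fewer than $s$ lies. Its positive instances, together with a $b$-subcube of $X_n$ avoiding all its instances, form a consistent member of $\mathcal D_{n,s}$. This concept has error at least $1/(2k)$, which contradicts the displayed bound.

Finally, part 2 gives $\mathit{TD}(c,\mathcal D_{n,s})>k$. An optimally incremental list reaches error zero after $\mathit{TD}(c,\mathcal D_{n,s})$ examples, so these examples are all truthful. Their first $k$ cannot then be $k$-optimal. ■

## 5 Conclusions

We extended the optimal teaching error of monomials to arbitrary distributions and to $s$-term DNF. Table 1 compares the results.

**Table 1:** Summary. The first column of results is from [KS09], and the other two are proved here.

| | $\mathcal M_n$, uniform | $\mathcal M_n$, worst distribution | $\mathcal D_{n,s}$, uniform |
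|---|---|---|---|
| Range of decay | $3\le k\le n$ | $3\le k\le n$ | $U\le k<\min\{\Gamma n,2^n\}$ |
| Lower bound | $2^{1-k}$ | $\frac{n-k+1}{2n-k+1}$ | $2^{-k/\gamma-s-4}$ |
| Upper bound | $2^{1-k}$ | $\frac{n-k+1}{2n-k}$ | $2s\cdot2^{-\lfloor k/\Gamma\rfloor}$ |
| Range of plateau | $n<k<2^n$ | $n<k<2^n$ | $\Gamma n\le k\le2^n-s$ |
| Error on plateau | $1/2^n$ | $1/2^n$ | $s/2^n$ |

The role of lies is the same for every $s$. A learner with a spare term can place it in a region that the examples miss. The teacher can use up the spare terms with at most $s$ false labels, after which the error falls exponentially.

Some questions remain open. Where between $\gamma$ and $\Gamma$ is the true cost of halving the error? What is the exact error for $k<U$? What is the analogue of Theorem 5 for $s\ge2$?
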